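# Separating Planes for Many Norms at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

The plane that separates two point sets in $R^n$ with the least sum of distances of misclassified points depends on the norm used to measure distance. We ask how well a list of $k$ planes can do if it is chosen before the norm is known. For any two finite sets there are two planes such that, for every $p$-norm, one of them is within a factor $3.3\lceil\sqrt{\ln n}\,\rceil$ of optimal. With $k\ge2$ planes, the best factor that can be guaranteed is of order $1+\sqrt{\ln n}/k$. For the symmetric norms ($N=\log_2 n$) and the monotonic norms ($N=n$) it is of order $N(\ln k)/k+\sqrt N$, provided that $k\ge 2$ is bounded by a fixed power of $N$. For two planes, monotonic norms and odd $n$ it is exactly $n$. A single plane achieves $O((\ln n)^{3/4})$ for the $p$-norms. We do not determine the order for a single plane, but show that for the monotonic norms it is linear in $n$ if and only if Bang's affine plank conjecture holds up to a constant factor.

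## 1 Introduction

When the convex hulls of two finite point sets in $R^n$ overlap, every plane misclassifies some points, and an error criterion is needed to choose among planes. Mangasarian [12] proposed the sum of the distances of the misclassified points to the plane, measured in an arbitrary norm. Let the nonempty sets $\mathcal A$ and $\mathcal B$ be given by the rows of matrices $A$ and $B$. By [12, Theorem 2.1], the *error* of the plane $\{x\mid w'x=\gamma\}$, $w\neq0$, in the norm $\|\cdot\|$ is

$$\frac{F(w,\gamma)}{\|w\|'},\qquad F(w,\gamma):=\|(-Aw+e\gamma)_+\|_1+\|(Bw-e\gamma)_+\|_1, \tag{1}$$

where $\|\cdot\|'$ is the dual norm and $e$ is a vector of ones. Later work has studied the optimal plane for a fixed norm [8] and has compared different $p$-norms experimentally [11]. The data rarely dictate a norm, however, so it is natural to ask how much is lost by choosing the plane first.

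We say that a list of planes has *ratio* $\rho$ for a family $\mathcal N$ of norms if, for each norm in $\mathcal N$, some plane of the list has at most $\rho$ times the least error in that norm. Let $\rho_k(\mathcal N)$ be the infimum of the $\rho$ such that every pair $\mathcal A,\mathcal B$ has a list of $k$ planes with ratio $\rho$. We consider the $p$-norms $\mathcal P_n$, the symmetric norms $\mathcal S_n$ and the monotonic norms $\mathcal M_n$. The last family allows any rescaling of the individual features. Our main result is the following table, in which $d$ is any fixed positive integer.

| Family | Upper bound on $\rho_2$ | Exact order of $\rho_k$ | Range of $k$ |
|---|---|---|---|
| $\mathcal P_n$ | $3.3\lceil\sqrt{\ln n}\,\rceil$ | $1+\frac{1}{k}\sqrt{\ln n}$ | $k\ge2$ |
| $\mathcal S_n$ | $2\log_2(2n)$ | $\frac{\ln k}{k}\ln n+\sqrt{\ln n}$ | $2\le k\le(\log_2n)^d$ |
| $\mathcal M_n$ | $n$, exact for odd $n$ | $\frac{\ln k}{k}\,n+\sqrt n$ | $2\le k\le n^d$ |

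We know of no earlier study of this question, but three lines of work bear on it. First, the inequalities of [12, Corollary 2.5] imply that the optimal 2-norm plane has ratio $\sqrt n$ for $\mathcal P_n$. Solving the problem exactly for a fixed number of values of $p$ can still lose a power of $n$ (Remark 5.3), so the planes behind the table are compromises between norms.

Second, lists of solutions for a family of objectives are studied as *portfolios* by Gupta, Moondra and Singh [10], following work on simultaneous optimization such as [9]. The general bounds there give a constant ratio with $O(\ln n)$ solutions for the $p$-norms, and with polynomially many for the symmetric norms. Those problems minimize a norm, and a single solution can lose a factor of order $\sqrt n$. Our problem turns out to maximize a norm over a convex set, which is why so few planes suffice.

Third, a lemma of Barvinok [5, Lemma 3.1], combined with Theorem 2.1 below, gives $4n$ planes with ratio $3\sqrt n$ for all norms. The table shows that for monotonic norms, order $\sqrt n\ln n$ planes are necessary and sufficient for a ratio of this order, and that no polynomial number of planes improves the order.

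In Section 2 we translate the question into one about convex sets. Section 3 treats two planes by means of Ball's plank theorem [2]. Section 4 treats longer lists by maximizing a product of seminorms over complex points. Section 5 proves the matching lower bounds, and Section 6 relates the case of one plane to Bang's conjecture [4]. All results concern existence, and no efficient algorithm is claimed.

We close this introduction with our notation. A prime on a vector denotes transposition. The vectors $|x|$ and $x_+$ are formed componentwise, and $x(S):=\sum_{i\in S}x_i$. A norm is *monotonic* if $|x|\le|y|$ implies $\|x\|\le\|y\|$, and *symmetric* if it is also invariant under permutations of the components. The family $\mathcal P_n$ includes $p=1$ and $p=\infty$. Each of the families $\mathcal P_n\subset\mathcal S_n\subset\mathcal M_n$ is closed under duality. The sum of the $s$ largest components of $|x|$ is a symmetric norm, written $\|x\|_{(s)}$. Ky Fan's theorem [7, Chapter IV] states that if $\|x\|_{(s)}\le\|y\|_{(s)}$ for all $s$, then $\|x\|\le\|y\|$ for every symmetric norm. Lists may contain repetitions, and $n\ge2$.

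## 2 Lists of Planes as Points of a Convex Set

We first remove the data from the problem.

**Theorem 2.1 Geometric Formulation.** *Let $\mathcal N$ be a family of norms on $R^n$ that is closed under duality, and let $k\ge 1$ and $\rho\ge1$. The following are equivalent.*

*(i) Every pair $\mathcal A,\mathcal B$ has a list of $k$ planes with ratio $\rho$ for $\mathcal N$.*

*(ii) Every compact convex set $K\subset R^n$ with $0\in K$ contains points $w^1,\dots,w^k$ such that*

$$\max_{w\in K}\|w\|\le\rho\max_{1\le t\le k}\|w^t\|\quad\text{for every norm in }\mathcal N. \tag{2}$$

**Proof** Given $\mathcal A$ and $\mathcal B$, let $f(w):=\min_\gamma F(w,\gamma)$. This function is finite, nonnegative, convex and positively homogeneous. If it vanishes at some $w\ne0$, then one plane has error zero in every norm.

Otherwise $K:=\{w\mid f(w)\le1\}$ is a compact convex neighborhood of the origin, and by (1) the least error is $1/\max_K\|w\|'$. Each nonzero $w\in K$, with its best $\gamma$, gives a plane of error at most $1/\|w\|'$ in every norm. Conversely, a plane $(w,\gamma)$ has error exactly $1/\|u\|'$, where $u:=w/F(w,\gamma)\in K$. Hence this pair has a list with ratio $\rho$ exactly when this $K$ has points satisfying (2). In particular (ii) implies (i).

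Now assume (i). A polytope with the origin in its interior can be written as $\{w\mid Bw\le e\}$. Let $\mathcal B$ consist of the rows $B_i$ of $B$, and let $\mathcal A:=\{0\}$. Then

$$F(w,\gamma)=\gamma_++\sum_i(B_iw-\gamma)_+\ \ge\ \max_iB_iw,$$

with equality at $\gamma=\max_iB_iw\ge0$. Thus $\{w\mid f(w)\le1\}$ is the given polytope, and (ii) holds for it. Every compact convex $K$ containing the origin is a Hausdorff limit of such polytopes. A subsequence of their lists of points converges to a list in $K$, and (2) passes to the limit for each norm. $\diamondsuit$

From now on $K$ is a compact convex set containing the origin, and points satisfying (2) are said to have ratio $\rho$. Inequality (2) extends to positive multiples and pointwise limits of norms in $\mathcal N$. For $\mathcal M_n$ it therefore applies to the seminorms $\sum_{i\in S}|w_i|$.

Some restriction on the norms is needed. If $k<n$ and $K$ has interior points, take $y\ne0$ orthogonal to $w^1,\dots,w^k$. The norms $|y'w|+\epsilon\|w\|_2$ then rule out any finite ratio.

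**Example 2.2** Let $K$ be the triangle with vertices $0$, $u:=(1,0,\dots,0)'$ and $v:=(0,1,\dots,1)'/\sqrt{n-1}$. Every $p$-norm is maximized at $u$ or at $v$. The point $u$ loses a factor $\sqrt{n-1}$ in the 1-norm, and $v$ loses the same factor in the $\infty$-norm. The midpoint $(u+v)/2$ maximizes no $p$-norm, but it has ratio 2 for all monotonic norms.

We shall replace each family by finitely many seminorms $\nu_1,\dots,\nu_N$. We say that $w^1,\dots,w^k\in K$ *$\rho$-dominate* $K$ for these seminorms if for each $x\in K$ there are numbers $\alpha_t\ge0$ with

$$\sum_t\alpha_t\le\rho,\qquad \nu_i(x)\le\sum_t\alpha_t\nu_i(w^t),\quad i=1,\dots,N. \tag{3}$$

The use of the norms $\|\cdot\|_{(2^j)}$ in the next lemma is standard in simultaneous optimization [9].

**Lemma 2.3 Domination Gives a Ratio.** *Points that $\rho$-dominate $K$ for $|x_1|,\dots,|x_n|$ have ratio $\rho$ for $\mathcal M_n$. Points that $\rho$-dominate $K$ for the norms $\|\cdot\|_{(2^j)}$, $0\le j\le\log_2n$, have ratio $2\rho$ for $\mathcal S_n$.*

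**Proof** In the first case $|x|\le\sum_t\alpha_t|w^t|$, so $\|x\|\le\sum_t\alpha_t\|w^t\|$ for every monotonic norm.

In the second case let $\bar w^t$ be the decreasing rearrangement of $|w^t|$, and let $y:=2\sum_t\alpha_t\bar w^t$. For $2^j\le s<2^{j+1}$ and $s\le n$,

$$\|x\|_{(s)}\le2\|x\|_{(2^j)}\le2\sum_t\alpha_t\|w^t\|_{(s)}=\|y\|_{(s)}.$$

By Ky Fan's theorem, $\|x\|\le\|y\|\le2\sum_t\alpha_t\|w^t\|$ for every symmetric norm. $\diamondsuit$

## 3 Two Planes

We use the following case of Ball's theorem [2, Theorem 2]. If $C=-C$ is a compact convex subset of $R^n$ and $y^1,\dots,y^N\in R^n$, then some $w\in C$ satisfies

$$|(y^i)'w|\ge\frac1N\max_{x\in C}|(y^i)'x|,\quad i=1,\dots,N. \tag{4}$$

Our set $K$ need not be centrally symmetric, because reversing the sides of a plane changes its error. A second point makes up for this.

**Lemma 3.1 Two Points for $N$ Seminorms.** *For any seminorms $\nu_1,\dots,\nu_N$ there are $u,v\in K$ and $\lambda\in[0,1]$ with*

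$$\lambda\nu_i(u)+(1-\lambda)\nu_i(v)\ge\frac1N\max_K\nu_i,\quad i=1,\dots,N.$$

*In particular, $u$ and $v$ $N$-dominate $K$.*

**Proof** Let $y^i$ be a subgradient of $\nu_i$ at a point maximizing $\nu_i$ on $K$. Then

$$|(y^i)'x|\le\nu_i(x)\ \ \forall x\in R^n,\qquad\max_{x\in K}|(y^i)'x|=\max_K\nu_i. \tag{5}$$

Apply (4) to $C:=\mathrm{conv}(K\cup-K)$. The resulting point has the form $w=\lambda u-(1-\lambda)v$ with $u,v\in K$, and $|(y^i)'w|\le\lambda\nu_i(u)+(1-\lambda)\nu_i(v)$. $\diamondsuit$

On a given $K$, all the $p$-norms can be replaced by about $\sqrt{\ln n}$ norms adapted to $K$. The proof subdivides both the argument and the slope of a convex function, as in sandwich approximation [15]. On each piece it uses the sum norm of interpolation theory [6].

**Lemma 3.2 Substitutes for the $p$-Norms.** *Let $K\ne\{0\}$. There are at most $\lceil\sqrt{\ln n}\,\rceil$ norms $\nu_i$, each with $\max_K\nu_i\ge1/3.3$, such that for every $p\in[1,\infty]$ some $i$ satisfies*

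$$\nu_i(w)\le\frac{\|w\|_p}{\max_{x\in K}\|x\|_p}\quad\forall w\in R^n. \tag{6}$$

**Proof** Let $L:=\ln n$ and $N:=\lceil\sqrt L\,\rceil$. For $\theta\in[0,1]$ write $[w]_\theta:=\|w\|_{1/\theta}$ and $h(\theta):=\max_K[w]_\theta$. For $w\neq0$, the function $\ln[w]_\theta$ is convex in $\theta$ by Hölder's inequality, and its slopes lie in $[0,L]$. The same is therefore true of $\ln h$. Let $s(\theta)$ be the right derivative of $\ln h$.

The function $\theta+s(\theta)/L$ is increasing and maps $[0,1)$ into $[0,2)$. Take the preimages of the $N$ intervals $[2(i-1)/N,2i/N)$, discard those without interior, and close the rest. The resulting intervals cover $[0,1]$.

Let $[a,b]$ be one of them, with midpoint $c$, and let $\sigma$ be the increase of $s$ on $(a,b)$. Then $(b-a)+\sigma/L\le2/N$, so $(b-a)\sigma\le L/N^2\le1$. Consequently

$$\ln h(a)+\ln h(b)-2\ln h(c)\le\tfrac12(b-a)\sigma\le\tfrac12. \tag{7}$$

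To this interval we assign the norm

$$\nu(w):=\min_{u+v=w}\left\{\frac{[u]_a}{h(a)}+\frac{[v]_b}{h(b)}\right\}.$$

The dual of $[\cdot]_\theta/h(\theta)$ is $h(\theta)[\cdot]_{1-\theta}$, and the dual of $\nu$ is the maximum of these duals for $\theta=a$ and $\theta=b$. For fixed $y$, the function $h(\theta)[y]_{1-\theta}$ is log-convex, so on $[a,b]$ it is largest at an endpoint. Since duality reverses inequalities, (6) holds whenever $1/p\in[a,b]$.

It remains to bound $\max_K\nu$. Take $w\in K$ with $[w]_c=h(c)$, and a decomposition $w=u+v$ attaining $\nu(w)$. Moving each $u_j$ to the nearest point between $0$ and $w_j$ increases neither $|u_j|$ nor $|w_j-u_j|$. We may thus assume that $|u|\le|w|$ and $|v|\le|w|$.

Let $\alpha:=[u]_a/h(a)$ and $\beta:=[v]_b/h(b)$. Then $[u]_c^2\le[u]_a[u]_b\le\alpha h(a)h(b)$, and likewise $[v]_c^2\le\beta h(a)h(b)$. Hence

$$h(c)^2\le(\sqrt\alpha+\sqrt\beta)^2h(a)h(b)\le2\nu(w)h(a)h(b).$$

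By (7), $\nu(w)\ge\frac12\exp(-\frac12)>1/3.3$. $\diamondsuit$

**Theorem 3.3 Two Planes for a Family of Norms.**

$$\rho_2(\mathcal P_n)\le3.3\lceil\sqrt{\ln n}\,\rceil,\qquad\rho_2(\mathcal S_n)\le2\log_2(2n),\qquad\rho_2(\mathcal M_n)\le n. \tag{8}$$

*Moreover, $\rho_k(\mathcal P_n)=O(1+\sqrt{\ln n}/k)$ for all $k\ge2$.*

**Proof** We use Theorem 2.1. The last two bounds in (8) follow from Lemmas 3.1 and 2.3.

For the $p$-norms, divide the $N\le\lceil\sqrt{\ln n}\,\rceil$ norms of Lemma 3.2 into $\lfloor k/2\rfloor$ groups of size at most $g:=\lceil N/\lfloor k/2\rfloor\rceil$. Apply Lemma 3.1 to each group. Every $\nu_i$ is at least $1/(3.3g)$ at one of the resulting points, so by (6) these points have ratio $3.3g$. $\diamondsuit$

## 4 Longer Lists

Grouping is not enough for the two larger families, because one norm may combine seminorms from all the groups. We need to control how many seminorms can be poorly served at the same point of $K$. We do so by maximizing a product over complex points, an idea used for linear functionals on a Hilbert space in [3].

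Let $\nu_1,\dots,\nu_N$ be seminorms, none of which vanishes identically on $K$. Extend them to complex vectors by

$$\nu_i(z):=\max\{|y'z|\ \mid\ y\in R^n,\ |y'x|\le\nu_i(x)\ \forall x\in R^n\}. \tag{9}$$

Let $\hat K$ be the convex hull of the vectors $\zeta x$, where $x\in K$ and $\zeta$ is a complex number with $|\zeta|=1$.

**Lemma 4.1 Few Seminorms Are Poorly Served.** *For every integer $r\ge1$ there are $z^1,\dots,z^r\in\hat K$ with the following property. The numbers $m_i:=\max_t\nu_i(z^t)$ are positive, and for every $x\in K$ the $j$th largest of the quotients $\nu_i(x)/m_i$ is at most*

$$\max\left\{6,\ \frac{4N}{rj}\right\},\quad j=1,\dots,N. \tag{10}$$

**Proof** Choose $z^1,\dots,z^r$ in the compact set $\hat K$ to maximize $\prod_im_i$. The maximum is positive, because a convex set contained in none of the kernels of the $\nu_i$ is not contained in their union.

Assign each index $i$ to one $t$ with $\nu_i(z^t)=m_i$. Fix a $t$ whose set $G$ of assigned indices has at most $N/r$ elements. Let $x\in K$ and $\tau\ge6$, and put

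$$H:=\{i\mid\nu_i(x)\ge\tau m_i\},\qquad\delta:=3/\tau\le\tfrac12.$$

Replace $z^t$ by $(1-\delta)z^t+\delta\zeta x\in\hat K$, where $|\zeta|=1$, and let $m_i(\zeta)$ be the new value of $m_i$.

By Jensen's formula, the mean of $\ln|\alpha+\zeta\beta|$ over the unit circle is $\ln\max\{|\alpha|,|\beta|\}$. Apply this with the vector $y$ in (9) that attains $\nu_i(z^t)$, and with the one that attains $\nu_i(x)$. It follows that the mean of $\ln m_i(\zeta)$ is at least

$$\ln\max\{(1-\delta)\nu_i(z^t),\ \delta\nu_i(x)\}.$$

Thus the mean of $\ln(m_i(\zeta)/m_i)$ is at least $\ln3$ for $i\in H$, and at least $\ln(1-\delta)$ for $i\in G\setminus H$. For every other $i$ it is nonnegative, since $m_i$ is attained at an unchanged point. By maximality, the sum of these means is at most zero. Therefore

$$|H|\ln3\le\frac Nr\ln\frac1{1-\delta}\le\frac Nr\,2\delta\ln2,$$

and so $|H|\le4N/(r\tau)$. If the $j$th largest quotient is at least 6, we take it as $\tau$. Then $|H|\ge j$, which gives (10). $\diamondsuit$

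**Theorem 4.2 Upper Bounds for $k$ Planes.** *For any $N$ seminorms and any $k\ge2$, there are $k$ points that $\rho$-dominate $K$ with $\rho=O(N(\ln k)/k+\sqrt N)$. Consequently, for all $k\ge2$,*

$$\rho_k(\mathcal S_n)=O\left(\frac{\ln k}k\ln n+\sqrt{\ln n}\right),\qquad\rho_k(\mathcal M_n)=O\left(\frac{\ln k}k\,n+\sqrt n\right). \tag{11}$$

**Proof** Seminorms that vanish on $K$ can be ignored, and for $k<8$ Lemma 3.1 suffices. For $k\ge8$ let

$$r:=\lfloor k/4\rfloor-1\ge k/11,\qquad s:=\min\{r,\lceil\sqrt N\,\rceil\}.$$

Use Lemma 4.1 twice, once to obtain a single point $z^0$, and once to obtain $r$ points $z^1,\dots,z^r$ with their numbers $m_i$.

Given $x\in K$, let $J$ consist of $s$ indices with the largest quotients $\nu_i(x)/\nu_i(z^0)$. For $i\notin J$, (10) gives $\nu_i(x)\le(6N/s)\nu_i(z^0)$, so we give $z^0$ the coefficient $6N/s$. For each $i\in J$, we add $\nu_i(x)/m_i$ to the coefficient of a point $z^t$ attaining $m_i$. The seminorm inequalities in (3) then hold for the complex points $z^0,\dots,z^r$. By (10), the sum of the coefficients is at most

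$$\frac{6N}s+6s+\frac{4N}r(1+\ln s)=O\left(\frac{\ln k}k\,N+\sqrt N\right).$$

The real and imaginary parts of any $z\in\hat K$ lie in $\mathrm{conv}(K\cup-K)$. Write them as $\lambda u-(1-\lambda)v$ and $\mu\bar u-(1-\mu)\bar v$, with $u,v,\bar u,\bar v\in K$ and $\lambda,\mu\in[0,1]$. Then for all $i$,

$$\nu_i(z)\le\lambda\nu_i(u)+(1-\lambda)\nu_i(v)+\mu\nu_i(\bar u)+(1-\mu)\nu_i(\bar v).$$

We replace each complex point by these four real points. This doubles the sum of the coefficients and uses $4(r+1)\le k$ points, none of which depends on $x$. Lemma 2.3 and Theorem 2.1 now give (11). $\diamondsuit$

## 5 Lower Bounds

By Theorem 2.1 it is enough to construct convex sets. The corresponding data have one point in $\mathcal A$ and possibly very many in $\mathcal B$. We index the components of $R^N$ by $0,\dots,N-1$, and let $\Delta:=\{x\in R^N\mid x\ge0,\ e'x\le1\}$.

The first lemma makes permutation-invariant norms imitate coordinates. It uses flat vectors on blocks of geometrically growing size, a familiar device in lower bounds for portfolios [10].

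**Lemma 5.1 Norms That Imitate Coordinates.** *Let $N\ge2$ and $b\ge2$ be integers. If $n\ge2b^{2(N-1)^2}$, there are a linear map $T:R^N\to R^n$ and positive multiples $\nu_0,\dots,\nu_{N-1}$ of $p$-norms such that*

$$|x_i|\le\nu_i(Tx)\le\sum_jb^{-|i-j|}|x_j|\quad\forall x\in R^N. \tag{12}$$

*If $n\ge2b^{2(N-1)}$, the same holds with symmetric norms $\nu_i$.*

**Proof** Let $M:=N-1$ and $Tx:=\sum_jx_jv^j$, where $v^0,\dots,v^M$ have disjoint supports.

In the first case give $v^j$ exactly $b^{2Mj}$ nonzero components, all equal to $b^{-j^2}$. Let $\nu_i:=b^{-i^2}\|\cdot\|_{M/i}$, with $M/0:=\infty$. Then $\nu_i(v^j)=b^{-(i-j)^2}$.

In the second case give $v^j$ exactly $b^{2j}$ nonzero components, all equal to $b^{-j}$. Let $\nu_i:=b^{-i}\|\cdot\|_{(b^{2i})}$. Then $\nu_i(v^j)=b^{-|i-j|}$.

In both cases the supports fit into $n$ coordinates, and (12) follows from monotonicity and the triangle inequality. $\diamondsuit$

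**Theorem 5.2 Lower Bounds from Simplices.** *For all $k\ge1$,*

$$\rho_k(\mathcal P_n)\ge\frac{\sqrt{\log_4(n/2)}}{3k},\qquad\rho_k(\mathcal M_n)\ge2\lceil n/k\rceil-1.$$

*Hence $\rho_k(\mathcal P_n)=\Theta(1+\sqrt{\ln n}/k)$ for $k\ge2$, and $\rho_2(\mathcal M_n)=n$ for odd $n$.*

**Proof** Since $\rho_k\ge1$, we may assume $n\ge8$ for the first bound. Apply Lemma 5.1 with $b=2$ and $N=1+\lfloor\sqrt{\log_4(n/2)}\rfloor$, and let $K:=T\Delta$. By (12), $\max_K\nu_i\ge1$ for each $i$, while $\sum_i\nu_i\le3$ on $K$. Points with ratio $\rho$ therefore satisfy

$$N/\rho\le\sum_i\max_t\nu_i(w^t)\le3k.$$

For the second bound let $g:=\lceil n/k\rceil$ and $\eta:=1/(2g-1)$. Take

$$K:=\{(1+\eta)\lambda-\eta(e'\lambda)e\ \mid\ \lambda\in R^n,\ \lambda\ge0,\ e'\lambda\le1\}.$$

On $K$ each component $w_i$ has maximum 1 and is at least $-\eta$. If $|w_i|>\eta$, then $(1+\eta)\lambda_i>\eta(1+e'\lambda)\ge2\eta\,e'\lambda$, which gives $\lambda_i>e'\lambda/g$. At any one point this holds for at most $g-1$ indices. Since $k(g-1)<n$, any $k$ points have a common index $i$ with $|w_i^t|\le\eta$. Their ratio is thus at least $1/\eta$.

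The last assertions follow from Theorem 3.3. $\diamondsuit$

**Remark 5.3 Optimal Planes Make Poor Lists.** Let $b\ge2$ be an integer, $n\ge2b^{2k^2}$ and $\rho<b$. Then there are sets $\mathcal A,\mathcal B$ for which no list of $k$ planes, each optimal for some $p$-norm, has ratio $\rho$ for $\mathcal P_n$. For $k=2$ the loss is at least of order $n^{1/8}$.

To see this, take $K=T\Delta$ with $N=k+1$. For $p>1$ we have $\|Tx\|_p\le\|x\|_p\max_j\|v^j\|_p$, and for $p=1$ the numbers $\|v^j\|_1$ are distinct. So only the $k+1$ vertices $v^j$ maximize $p$-norms on $K$. A list of $k$ of them omits some $v^i$, and loses a factor of at least $b$ in $\nu_i$. The limit argument of Theorem 2.1, along a subsequence on which the values of $1/p$ also converge, transfers this to data.

Simplices of this kind account for neither the factor $\ln k$ nor the square root in (11), and each needs its own construction. For nonnegative $w\in R^N$ define

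$$\tilde w_i:=\sum_j2^{-|i-j|}w_j,\qquad\text{so that}\quad w\le\tilde w,\quad e'\tilde w\le3e'w.$$

Let $C$ be a polytope in the nonnegative orthant with $0\in C$. We call $C$ *$(k,\rho)$-hard* if for any $w^1,\dots,w^k\in C$ there are $x\in C$ and an index set $S$ with

$$x(S)>0,\qquad x(S)\ge\rho\,\tilde w^t(S),\quad t=1,\dots,k. \tag{13}$$

**Lemma 5.4 The Logarithm Is Needed.** *There is an absolute constant $c>0$ such that, for $2\le k\le N$, the space $R^N$ contains a $(k,\,cN(\ln k)/k)$-hard polytope.*

**Proof** For any $k$ points of $\Delta$, some $i$ has $\max_t\tilde w^t_i\le3k/N$. Thus $\Delta$ is $(k,N/(3k))$-hard, and we may assume that $k$ exceeds a large absolute constant. Put

$$D:=\lfloor k^{1/8}\rfloor\ge28,\qquad H:=1+\tfrac12+\dots+\tfrac1D\ge\tfrac18\ln k,\qquad Q:=ND/k.$$

*Step 1: the polytope.* For $a=1,\dots,ND$, choose independently a uniformly random sequence of $D$ distinct indices. Let $S_a$ be the set of these indices. Let $x^a$ have the values $1,\frac12,\dots,\frac1D$ at them, in order, and zero elsewhere. We claim that with positive probability

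$$\sum_{a\in I}f(S_a)\le e'f+2|I|\quad\text{for all }f\in[0,1]^N\text{ and all }I\text{ with }|I|\le Q, \tag{14}$$

$$\Big\|\sum_ax^a-DHe\Big\|_1\le NDH/12. \tag{15}$$

Fix $I$ with $|I|=m\le Q$, and reveal its $Dm$ indices one at a time. Each repeats an earlier index with conditional probability at most $Dm/N$. If (14) fails for $I$, there are at least $2m$ repetitions. Using $\binom uv\le(3u/v)^v$, the probability that this happens for some $I$ of size $m$ is at most

$$\binom{ND}m\binom{Dm}{2m}\Big(\frac{Dm}N\Big)^{2m}\le\Big(\frac{7D^5m}N\Big)^m\le(7k^{-1/4})^m.$$

The sum over $m\ge1$ is less than $\frac12$.

Each component of $\sum_ax^a$ has mean $DH$ and variance at most $2D$. By Markov's inequality, (15) fails with probability at most $12\sqrt{2D}/(DH)<\frac12$. This proves the claim.

Fix a choice satisfying (14) and (15), and let $C$ be the convex hull of $0$ and the $x^a$. For $f\in[0,1]^N$ we have

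$$e'f+1\le Q\quad\Longrightarrow\quad f(S_a)\ge3\ \text{ for at most }e'f\text{ values of }a, \tag{16}$$

since any $\lfloor e'f\rfloor+1$ such values would violate (14).

*Step 2: points of $C$ have few large components.* Let $w=\sum_a\lambda_ax^a$, with $\lambda\ge0$ and $e'\lambda\le1$, and let $\sigma\ge k/N$. We show that at most $26/\sigma$ components of $w$ exceed $\sigma$.

Suppose that $G$ is a set of $g:=\lfloor26/\sigma\rfloor+1$ such indices. Then $g+1\le28N/k\le Q$. Call $a$ *rich* if $|S_a\cap G|\ge3$. Apply (16) and (14) to the indicator vector of $G$. There are at most $g$ rich values, and their sets have at most $3g$ incidences with $G$. So at least $g/2$ indices $i\in G$ lie in at most five rich sets.

At each such $i$, either the values that are not rich together contribute more than $\sigma/2$ to $w_i$, or one rich value contributes more than $\sigma/10$. The values that are not rich contribute at most $1+\frac12$ to $w(G)$, so the first case occurs at most $3/\sigma$ times. The vector $\lambda_ax^a$ has at most $10\lambda_a/\sigma$ components above $\sigma/10$, so the second case occurs at most $10/\sigma$ times. Hence $g\le26/\sigma$, a contradiction.

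*Step 3: a poorly served vertex.* Let $w^1,\dots,w^k\in C$ and $\tau:=4000k/N$. The sum of $2^{-|s|/2}$ over all integers $s$ is less than 6. Hence $\tilde w_i^t>\tau$ implies that $w^t_{i+s}>2^{|s|/2}\tau/6$ for some $s$. By Step 2, for each $t$ this happens for at most $26\cdot36/\tau\le N/(4k)$ indices $i$.

The set $Z:=\{i\mid\max_t\tilde w^t_i>\tau\}$ thus has at most $N/4$ elements. By (15), $\sum_ax^a(Z)\le NDH/3$. So $x^a(Z)>H/2$ for at most $2ND/3$ values of $a$.

Let $f^t_i:=\min\{\tilde w^t_i/\tau,1\}$. Then $e'f^t\le3H/\tau\le Q/1000$. By (16), at most $kQ/1000=ND/1000$ values of $a$ have $f^t(S_a)\ge3$ for some $t$.

Choose $a$ outside both exceptional sets, and let $S:=S_a\setminus Z$. Then $x^a(S)\ge H/2$, and $\tilde w^t(S)=\tau f^t(S)<3\tau$ for all $t$. Thus (13) holds with $\rho=H/(6\tau)\ge N(\ln k)/(192000k)$. $\diamondsuit$

The second construction uses graphs of polynomials as sets with small intersections, as in [14]. We number their points so that the family is invariant under cyclic shifts.

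**Lemma 5.5 The Square Root Is Needed.** *Let $d\ge1$ be an integer, $N\ge16$ and $k\le N^d$. Then $R^N$ contains a $(k,\sqrt N/(60d))$-hard polytope.*

**Proof** Take a prime $q$ with $\sqrt N/2\le q\le\sqrt N$, and a primitive root $g$ modulo $q$. We use only the first $q(q-1)$ coordinates. By the Chinese remainder theorem, the map $i\mapsto(g^i,i)$ modulo $q$ identifies them with the pairs $(\xi,\eta)$ of residues with $\xi\ne0$.

For a polynomial $P$ of degree at most $4d$ over the integers modulo $q$, let $S_P:=\{(\xi,P(\xi))\mid\xi\ne0\}$. Let $C$ be the convex hull of $0$ and the indicator vectors $x^P$ of these sets. Each $S_P$ has $q-1$ elements, and the sets of two distinct polynomials share at most $4d$ elements. Since $q\ge N^{1/4}$, there are $q^{4d+1}\ge qk$ polynomials.

The shift $i\mapsto i+1$ modulo $q(q-1)$ takes $S_P$ to the set of the polynomial $P(\xi/g)+1$. So $C$ is invariant under cyclic shifts. For $w\in C$, let $\bar w\in C$ be the average of its shifts by all integers $s$, with weights $2^{-|s|}/3$. Then $\tilde w\le3\bar w$ on the coordinates in use.

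Given $w^1,\dots,w^k\in C$, write $\bar w^t=\sum_P\lambda^t_Px^P$ with $\lambda^t\ge0$ and $e'\lambda^t\le1$. Some $P$ has $\sum_t\lambda_P^t\le1/q$. For this $P$ and all $t$,

$$\tilde w^t(S_P)\le3(1+4d)\le15d,\qquad x^P(S_P)=q-1\ge\sqrt N/4.\qquad\diamondsuit$$

**Theorem 5.6 Exact Orders for Symmetric and Monotonic Norms.** *Fix an integer $d\ge1$. With constants depending only on $d$,*

$$\rho_k(\mathcal S_n)=\Theta\left(\frac{\ln k}k\ln n+\sqrt{\ln n}\right)\quad\text{for }2\le k\le(\log_2n)^d,$$

$$\rho_k(\mathcal M_n)=\Theta\left(\frac{\ln k}k\,n+\sqrt n\right)\quad\text{for }2\le k\le n^d.$$

**Proof** The upper bounds are (11). For the lower bounds, let $N:=n$ in the monotonic case and $N:=1+\lfloor\log_4(n/2)\rfloor$ in the symmetric case. Since $\rho_k\ge1$, we may assume $N\ge16$. In both cases $k\le N^{2d}$.

Let $C\subset R^N$ be $(k,\rho)$-hard. In the monotonic case take $K:=C$ and the seminorms $\sum_{i\in S}|w_i|$. In the symmetric case take $K:=TC$ and the norms $\sum_{i\in S}\nu_i$, from Lemma 5.1 with $b=2$. By (12) and (13), no $k$ points of $K$ have a ratio below $\rho$.

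Lemma 5.5, with $2d$ in place of $d$, gives a lower bound of order $\sqrt N$. Lemma 5.4 gives one of order $N(\ln k)/k$ when $k\le N$. For $k>N$ the latter term is smaller than $\sqrt N$. $\diamondsuit$

## 6 One Plane and the Affine Plank Conjecture

If $\mathcal A=\mathcal B$, then (1) is the sum of the distances of all the points to the plane, and minimizing it is the median hyperplane problem [13]. In this case $K=-K$, so the point $w$ in the proof of Lemma 3.1 lies in $K$, and one plane achieves the bounds (8). For general data, removing the second plane leads to an old problem of convex geometry.

A *plank* is the closed region between two parallel hyperplanes. Its *relative width* with respect to a convex body is its width divided by the width of the body in the same direction. Let $\beta_N$ be the infimum of the total relative width of finitely many planks covering a convex body of dimension between 1 and $N$. Bang's affine plank conjecture [4] asserts that $\beta_N=1$. Bakaev and Yehudayoff [1, Theorem 8] proved that

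$$\beta_N\ge\frac2{1+\sqrt N}. \tag{17}$$

Write $r(N):=\rho_1(\mathcal M_N)$.

**Theorem 6.1 One Plane.**

*(i) $2N-1\le r(N)\le2N/\beta_N-1$. In particular, Bang's conjecture implies $r(N)=2N-1$.*

*(ii) If $r(N)\le cN$ for all $N$, then $\beta_N\ge1/c$ for all $N$.*

*(iii) For all sufficiently large $n$,*

$$\tfrac12\,r\Big(\Big\lfloor\tfrac15\sqrt{\tfrac{\ln n}{\ln\ln n}}\Big\rfloor\Big)\le\rho_1(\mathcal P_n)\le3.3\,r\big(\lceil\sqrt{\ln n}\,\rceil\big),$$

$$\tfrac12\,r\Big(\Big\lfloor\tfrac{\ln n}{5\ln\ln n}\Big\rfloor\Big)\le\rho_1(\mathcal S_n)\le2\,r\big(\lfloor\log_2(2n)\rfloor\big).$$

**Proof** By Theorem 2.1 and compactness, $r(N)$ is the least $r$ such that every compact convex $C\subset R^N$ with $0\in C$ has a point $x$ with

$$|x_i|\ge\frac1r\max_{y\in C}|y_i|\quad\text{for all }i. \tag{18}$$

In testing (18) we may ignore coordinates that vanish on $C$. After scaling and changing signs, each remaining coordinate ranges over an interval $[-s_i,1]$ with $0\le s_i\le1$. We call such a set $C$ *normalized*.

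(i) The lower bound is in Theorem 5.2. For a normalized $C$ let $\eta:=\max_C\min_i|x_i|\in(0,1]$. The planks $-\min\{\eta,s_i\}\le x_i\le\eta$ cover $C$, which is a convex body in its linear span. Their relative widths are

$$\frac{\eta+\min\{\eta,s_i\}}{1+s_i}\le\frac{2\eta}{1+\eta}.$$

Hence $\beta_N\le2N\eta/(1+\eta)$, that is, $1/\eta\le2N/\beta_N-1$.

(ii) Let $m$ planks of total relative width $W$ cover a convex body $U$. Given $\omega>0$, cover each of them by parallel planks of relative width $\omega$. This can be done with $N$ planks in all, where $N\omega\le W+m\omega$. Write the new planks as $|g_i(y)|\le\omega/2$, where $g_i$ is affine and maps $U$ onto an interval of length 1.

The set $C:=\{\lambda g(y)\mid0\le\lambda\le1,\ y\in U\}$ is compact and convex, and $\max_C|x_i|\ge\frac12$ for each $i$. By (18), some $y\in U$ has $|g_i(y)|\ge1/(2cN)$ for all $i$. Since $y$ is covered, $N\omega\ge1/c$. Letting $\omega\to0$ gives $W\ge1/c$.

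(iii) Given $N$ seminorms, apply (18) to the image of $K$ under the functionals (5). We obtain $w\in K$ with $\nu_i(w)\ge\max_K\nu_i/r(N)$ for all $i$. Lemmas 3.2 and 2.3 then give the upper bounds.

For either lower bound, let $N$ be the displayed argument of $r$, and let $b:=4N^2+1$. The corresponding hypothesis of Lemma 5.1 holds for large $n$. By (i) and (17), $r(N)\le2N^2$.

Let $\rho$ exceed $\rho_1$ of the family in question, and let $C\subset R^N$ be normalized. Then $TC$ has a point $Tx$, $x\in C$, with ratio $\rho$. By (12), each coordinate that does not vanish on $C$ satisfies

$$\frac1\rho\le\nu_i(Tx)\le|x_i|+\frac2{b-1}\le|x_i|+\frac1{r(N)}.$$

Since $C$ is arbitrary, the minimality of $r(N)$ in (18) gives $1/\rho-1/r(N)\le1/r(N)$. Thus $\rho\ge r(N)/2$. $\diamondsuit$

Combining Theorem 6.1 with (17) and with $\rho_1\ge\rho_2$ gives the following bounds, which do not assume the conjecture.

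**Corollary 6.2 Unconditional Bounds for One Plane.** *Up to absolute constant factors, $\rho_1(\mathcal P_n)$ lies between $(\ln n)^{1/2}$ and $(\ln n)^{3/4}$, and $\rho_1(\mathcal S_n)$ lies between $\ln n$ and $(\ln n)^{3/2}$.*

## 7 Summary & Conclusion

The optimal separating plane can depend strongly on the norm, yet two well-chosen planes serve all $p$-norms within a factor of order $\sqrt{\ln n}$. Two planes also serve all symmetric norms within a factor of order $\ln n$. We have determined, up to constants, how the factor falls as the list grows. This covers all lists of at least two planes for the $p$-norms, and lists of up to polylogarithmic and polynomial length for the symmetric and monotonic norms respectively.

We have not determined the order for longer lists in the last two families, nor for a single plane. By Theorem 6.1, a linear bound for one plane and the monotonic norms is equivalent to Bang's conjecture up to a constant factor. It would also be useful to know whether the planes of Theorem 3.3 can be found efficiently from a solver for the fixed-norm problem.

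## References

[1] E. Bakaev and A. Yehudayoff. A note on the affine plank conjecture. arXiv:2602.20290, 2026.

[2] K. Ball. The plank problem for symmetric bodies. *Inventiones Mathematicae*, 104:535–543, 1991.

[3] K. Ball. The complex plank problem. *Bulletin of the London Mathematical Society*, 33:433–442, 2001.

[4] T. Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2:990–993, 1951.

[5] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014(16):4341–4356, 2014. Numbering as in arXiv:1206.3993.

[6] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction.* Springer–Verlag, Berlin, 1976.

[7] R. Bhatia. *Matrix Analysis.* Springer–Verlag, New York, 1997.

[8] E. Carrizosa and F. Plastria. Optimal expected-distance separating halfspace. *Mathematics of Operations Research*, 33:662–677, 2008.

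[9] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44:301–323, 2006.

[10] S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

[11] A. Karam, G. Caporossi, and P. Hansen. Arbitrary-norm hyperplane separation by variable neighbourhood search. *IMA Journal of Management Mathematics*, 18:173–189, 2007.

[12] O. L. Mangasarian. Arbitrary-norm separating plane. *Operations Research Letters*, 24:15–23, 1999. Numbering as in Mathematical Programming Technical Report 97-07, University of Wisconsin, revised April 1998.

[13] H. Martini and A. Schöbel. Median hyperplanes in normed spaces: A survey. *Discrete Applied Mathematics*, 89:181–195, 1998.

[14] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49:149–167, 1994.

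[15] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.
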